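# A short convergence proof for the inertial two-step extragradient method in pseudomonotone equilibrium programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Yordsorn, Kumam and Rehman (Carpathian J. Math. 36 (2020), 313–330), in corrected form. It concerns solvable pseudomonotone equilibrium problems under the usual convexity, semicontinuity and Lipschitz-type assumptions, with non-decreasing inertial factors bounded by some $\alpha<\sqrt5-2$. The original proof uses the fact that the half-spaces of the method contain the feasible set. The printed algorithm does not ensure this, and a planar example shows that the printed theorem is false without it. Under this inclusion, which a corrected prediction step guarantees, we prove convergence on a step-size interval containing the original one, endpoint included. One summation and Minkowski's inequality replace the Lyapunov construction.

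*Key words and phrases.* Equilibrium problem, pseudomonotone bifunction, Popov's method, inertial method, weak convergence.

## 1. Introduction

The equilibrium problem [3] is a common format for optimization problems, variational inequalities and Nash games. Many methods for it descend from Korpelevich's extragradient method [8], which was carried over to bifunctions in [15].

Three refinements of that method are relevant here. Popov [14] reused the operator value from the preceding iteration, and Lyashko and Semenov [9] extended his scheme to equilibrium problems. Censor, Gibali and Reich [4] replaced one projection onto the feasible set $C$ by a projection onto a half-space containing $C$. These two devices were combined in [10] for variational inequalities and in [7] for equilibrium problems. The third refinement is inertial extrapolation [13, 1], which was added to such schemes in [5, 16, 17].

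This paper concerns the main result of Yordsorn, Kumam and Rehman [17, Theorem 3.1]. Their proof builds a Lyapunov function from three coefficient sequences, proves that it decreases, and then recovers the summability of the residuals in three successive rounds. A Lyapunov function of the same kind is used for a related method in [6].

We avoid this construction. Along the path
$$\cdots\to y_{n-1}\to x_n\to w_n\to y_n\to x_{n+1}\to\cdots$$
traced by the method, both $x_{n+1}-x_n$ and $y_n-y_{n-1}$ are sums of three consecutive edges. Index shifts are harmless in $\ell^2$, so both sequences obey the same $\ell^2$ bound. A single summation then bounds the iterates and all the residuals at once.

The other ingredients are known. The one-step inequality is the standard one for Popov-type methods, in the form of [17, (3.19)], and we prove it again. Summing it directly is Popov's approach in the non-inertial case; see [12, Section 4] for a recent account. The telescoping of the inertial terms and the positive-part argument are due to Alvarez and Attouch [1]. Closing a loop of $\ell^2$ estimates is the idea behind small-gain arguments in control theory [18].

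The statement in [17] needs a correction. Its proof uses the inclusion of $C$ in the half-spaces $H_n$, which the printed algorithm does not provide, and without this inclusion the conclusion can fail. We therefore make the inclusion explicit and give the version of the algorithm for which it always holds.

Section 2 collects two standard facts. Section 3 contains the algorithms and the convergence proof, and Section 4 contains the counterexample.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $f:\mathbb H\times\mathbb H\to\mathbb R$ is a bifunction. We write $\rightharpoonup$ for weak convergence, $[t]_+=\max\{t,0\}$, and $\partial_2f(x,y)$ for the subdifferential at $y$ of the function $f(x,\cdot)$ on $\mathbb H$.

**Definition 2.1.** The solution set of the equilibrium problem is
$$EP(f,C)=\{p\in C: f(p,y)\ge0\ \text{ for all } y\in C\}.$$
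The bifunction $f$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Lemma 2.1** (see [2, Chapters 12 and 16]). *Let $g:\mathbb H\to\mathbb R$ be convex and subdifferentiable, let $K\subset\mathbb H$ be nonempty, closed and convex, and let $w\in\mathbb H$. Then $g+\frac12\|w-\cdot\|^2$ has a unique minimizer $u$ on $K$, and there is $v\in\partial g(u)$ with*
$$\langle w-v-u,z-u\rangle\le0\quad\text{for all } z\in K.$$
*Consequently, $g(z)-g(u)\ge\langle w-u,z-u\rangle$ for all $z\in K$.*

**Lemma 2.2** (Opial [11]). *Let $\Omega\subset\mathbb H$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in\Omega$, and that every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. The algorithm and its weak convergence

**Assumption 1.** The set $EP(f,C)$ is nonempty, and the following conditions hold.

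- $(A_1)$ $f(x,x)=0$ for $x\in C$, and $f$ is pseudomonotone on $C$.
- $(A_2)$ There are $c_1,c_2>0$ such that, for $x,y\in C$ and $z\in\mathbb H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- $(A_3)$ $\limsup_n f(u_n,z)\le f(u,z)$ whenever $z,u_n\in C$ and $u_n\rightharpoonup u$.
- $(A_4)$ For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

These are the hypotheses as they are used in [17]. The definitions there are phrased on $C$, but the iterate $x_{n+1}$ may leave $C$, and [17, (3.9) and (3.15)] apply $(A_4)$ and $(A_2)$ at that point. Solvability is assumed in [17, Lemma 3.11].

Given $\lambda>0$ and inertial factors $\alpha_n$, write
$$T_K(u,w)=\operatorname*{arg\,min}_{y\in K}\Big\{\lambda f(u,y)+\tfrac12\|w-y\|^2\Big\},\qquad w_n=x_n+\alpha_n(x_n-x_{n-1}).$$
Both algorithms below use the half-space step
$$
\begin{gathered}
v_{n-1}\in\partial_2f(y_{n-1},y_n),\qquad
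H_n=\{z\in\mathbb H:\langle w_n-\lambda v_{n-1}-y_n,z-y_n\rangle\le0\},\\
x_{n+1}=T_{H_n}(y_n,w_n).
\end{gathered}\tag{3.1}
$$

**Algorithm 1** (as printed in [17]). Choose $x_{-1},x_0,y_0\in\mathbb H$, and set $x_1=T_C(y_0,w_0)$ and $y_1=T_C(y_0,x_1)$. For $n\ge1$, perform (3.1) with any subgradient $v_{n-1}$ and set $y_{n+1}=T_C(y_n,x_{n+1})$. Stop if $x_{n+1}=w_n$ and $y_n=y_{n-1}$.

**Algorithm 2** (corrected form). Choose $x_0,x_1\in\mathbb H$ and $y_0\in C$. For $n\ge1$, set $y_n=T_C(y_{n-1},w_n)$. Then perform (3.1) with a subgradient $v_{n-1}$ satisfying
$$\langle w_n-\lambda v_{n-1}-y_n,z-y_n\rangle\le0\quad\text{for all }z\in C.$$

Such a subgradient exists by Lemma 2.1, so Algorithm 2 always satisfies
$$C\subset H_n\qquad(n\ge1).\tag{3.2}$$
This selection rule is customary (see, for example, [6]), and we claim no novelty for the algorithm.

**Remark 3.1.** The inclusion (3.2) is invoked in [17] in the proof of Lemma 3.8, in passing to (3.13), and at the end of the proof of Theorem 3.1. It also dictates the correction. Indeed, if $y_n\in C$, then (3.1) and (3.2) give
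$$\lambda f(y_{n-1},z)-\lambda f(y_{n-1},y_n)\ge\langle w_n-y_n,z-y_n\rangle\qquad(z\in C),$$
which forces $y_n=T_C(y_{n-1},w_n)$.

**Lemma 3.1.** *Let Assumption 1 hold, and let $x_n\in\mathbb H$ and $y_n\in C$ $(n\ge0)$ satisfy (3.1) and (3.2) for $n\ge1$. Then, for $z\in C$ and $n\ge1$,*
$$
\begin{aligned}
\|x_{n+1}-z\|^2\le{}&\|w_n-z\|^2-\|y_n-w_n\|^2-(1-2\lambda c_2)\|x_{n+1}-y_n\|^2\\
&+2\lambda c_1\|y_n-y_{n-1}\|^2+2\lambda f(y_n,z).
\end{aligned}\tag{3.3}
$$

*Proof.* Since $z\in H_n$, Lemma 2.1 gives
$$\lambda f(y_n,z)-\lambda f(y_n,x_{n+1})\ge\langle w_n-x_{n+1},z-x_{n+1}\rangle.$$
Since $v_{n-1}$ is a subgradient and $x_{n+1}\in H_n$,
$$\lambda f(y_{n-1},x_{n+1})-\lambda f(y_{n-1},y_n)\ge\lambda\langle v_{n-1},x_{n+1}-y_n\rangle\ge\langle w_n-y_n,x_{n+1}-y_n\rangle.$$
Adding these inequalities and applying $(A_2)$ to $y_{n-1},y_n,x_{n+1}$, we get
$$
\begin{aligned}
&\lambda f(y_n,z)+\lambda c_1\|y_n-y_{n-1}\|^2+\lambda c_2\|x_{n+1}-y_n\|^2\\
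&\qquad\ge\langle w_n-x_{n+1},z-x_{n+1}\rangle+\langle w_n-y_n,x_{n+1}-y_n\rangle.
\end{aligned}
$$
By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, twice the right-hand side equals
$$\|x_{n+1}-z\|^2-\|w_n-z\|^2+\|y_n-w_n\|^2+\|x_{n+1}-y_n\|^2.$$
This proves (3.3). □

**Theorem 3.1.** *Let Assumption 1 hold. Let $\{\alpha_n\}$ be non-decreasing with $0\le\alpha_n\le\alpha<\sqrt5-2$, and let*
$$0<\lambda\le\frac{\frac12-2\alpha-\frac12\alpha^2}{c_2(1-\alpha)^2+2c_1}.\tag{3.4}$$
*Consider any run of Algorithm 2, or any infinite run of Algorithm 1 that satisfies (3.2). Then $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge weakly to the same point of $EP(f,C)$.*

The bound in [17] has $2c_1(1+\alpha+\alpha^2+\alpha^3)$ in place of $2c_1$, so every step size allowed there satisfies (3.4).

*Proof.* Discarding the initial terms and renumbering if necessary, we may assume that $y_0\in C$, so that Lemma 3.1 applies. Put $\theta=1-2\lambda c_2$. The upper bound in (3.4) can be rewritten as
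$$\alpha(1+\alpha)+2\lambda c_1\le\frac\theta2(1-\alpha)^2.\tag{3.5}$$
In particular, $0<\theta<1$. Fix $p\in EP(f,C)$, and set $\varphi_n=\|x_n-p\|^2$ and
$$d_n=\|x_n-x_{n-1}\|,\quad e_n=\|y_n-y_{n-1}\|,\quad s_n=\|y_n-w_n\|,\quad r_n=\|x_{n+1}-y_n\|.$$
By $(A_1)$ we have $f(y_n,p)\le0$. Also,
$$\|w_n-p\|^2=\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\alpha_n(1+\alpha_n)d_n^2.$$
Hence (3.3) with $z=p$ gives, for $n\ge1$,
$$\varphi_{n+1}-\varphi_n-\alpha_n(\varphi_n-\varphi_{n-1})\le\delta_n-s_n^2-\theta r_n^2,\tag{3.6}$$
where $\delta_n=\alpha(1+\alpha)d_n^2+2\lambda c_1e_n^2$.

*Step 1: the residuals are square summable.* The triangle inequality along the paths $x_n\to w_n\to y_n\to x_{n+1}$ and $y_{n-1}\to x_n\to w_n\to y_n$ gives
$$d_{n+1}\le\alpha d_n+s_n+r_n,\qquad e_n\le r_{n-1}+\alpha d_n+s_n\qquad(n\ge1).$$
With the conventions $d_0=e_0=0$ and $s_0=d_1$, the first inequality also holds for $n=0$.

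Fix $N\ge1$, and let $D,E,S,R$ be the Euclidean norms of $(d_n),(e_n),(s_n),(r_n)$ over $0\le n\le N$. By Minkowski's inequality, both $D$ and $E$ are at most $\alpha D+S+R$. Therefore, using (3.5) for the second estimate,
$$D,\,E\le\frac{S+R}{1-\alpha},\qquad\sum_{n=1}^N\delta_n\le\frac\theta2(S+R)^2.\tag{3.7}$$
Since $\alpha_{n-1}\le\alpha_n$, the left-hand side of (3.6) is at least
$$(\varphi_{n+1}-\alpha_n\varphi_n)-(\varphi_n-\alpha_{n-1}\varphi_{n-1}).$$
Summing (3.6) over $1\le n\le N$ and putting $M=\varphi_1+s_0^2+\theta r_0^2$, we obtain
$$
\begin{aligned}
\varphi_{N+1}-\alpha\varphi_N&\le M+\frac\theta2(S+R)^2-S^2-\theta R^2\\
&=M-(1-\theta)S^2-\frac\theta2(S-R)^2.
\end{aligned}\tag{3.8}
$$
In particular $\varphi_{N+1}\le\alpha\varphi_N+M$, so $\varphi_N\le M/(1-\alpha)$ for all $N\ge1$ by induction. Then (3.8) bounds $S$ and $|S-R|$, and hence $R$, independently of $N$. By (3.7), $\sum_n\delta_n<\infty$ and $d_n,e_n,s_n,r_n\to0$. It follows that $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded and that their mutual differences tend to zero.

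*Step 2: passage to the limit.* By (3.6),
$$[\varphi_{n+1}-\varphi_n]_+\le\alpha[\varphi_n-\varphi_{n-1}]_++\delta_n.$$
Summing gives
$$(1-\alpha)\sum_{n\ge1}[\varphi_{n+1}-\varphi_n]_+\le\alpha[\varphi_1-\varphi_0]_++\sum_{n\ge1}\delta_n<\infty.$$
A nonnegative sequence whose upward increments are summable converges. Thus $\lim_n\|x_n-p\|$ exists for every $p\in EP(f,C)$.

Now suppose that $x_{n_k}\rightharpoonup q$. Then $y_{n_k}\rightharpoonup q$, so $q\in C$. For $z\in C$, inequality (3.3) yields
$$2\lambda f(y_n,z)\ge\|x_{n+1}-z\|^2-\|w_n-z\|^2-2\lambda c_1e_n^2.$$
The right-hand side tends to zero, because the sequences are bounded and $\|x_{n+1}-w_n\|\le s_n+r_n\to0$. By $(A_3)$, $f(q,z)\ge0$, so $q\in EP(f,C)$. Lemma 2.2 shows that $\{x_n\}$ converges weakly to a point of $EP(f,C)$, and $\{y_n\}$ and $\{w_n\}$ have the same weak limit. □

**Remark 3.2.** Equality is allowed in (3.4), since the quadratic form in (3.8) remains negative definite. At the endpoint of the interval in [17], the estimates (3.30)–(3.31) of that paper provide only $\delta=0$, whereas its passage from (3.36) to (3.37) needs $\delta>0$.

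We next specialize to variational inequalities. Here $P_K$ denotes the metric projection onto $K$.

**Corollary 3.1.** *Let $F:\mathbb H\to\mathbb H$ be $L$-Lipschitz on $C$, where $L>0$. Suppose that $f(x,y)=\langle F(x),y-x\rangle$ satisfies $(A_1)$ and $(A_3)$, and that $EP(f,C)\neq\emptyset$. Let $\{\alpha_n\}$ be as in Theorem 3.1, and let*
$$0<\lambda L\le\frac{1-4\alpha-\alpha^2}{(1-\alpha)^2+2}.$$
*Starting from $x_0,x_1\in\mathbb H$ and $y_0\in C$, define*
$$y_n=P_C\big(w_n-\lambda F(y_{n-1})\big),\qquad x_{n+1}=P_{H_n}\big(w_n-\lambda F(y_n)\big),$$
*with $H_n$ as in (3.1) and $v_{n-1}=F(y_{n-1})$. Then $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge weakly to a point $p\in C$ satisfying $\langle F(p),z-p\rangle\ge0$ for all $z\in C$.*

*Proof.* Condition $(A_4)$ is clear. Since
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle,$$
condition $(A_2)$ holds with $c_1=c_2=L/2$. The iteration is Algorithm 2, so Theorem 3.1 applies. □

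## 4. A test problem for the printed algorithm

The following example, computed exactly, shows that (3.2) cannot be omitted for Algorithm 1, whichever admissible inertial factors are used.

**Example 4.1.** Let $\mathbb H=C=\mathbb C$ with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, and let $\lambda=1$. Choose $\omega$ with $|\omega|=1$ and $0<L:=|1-\omega|\le1$. Define
$$f(x,y)=\langle(1-\omega)x,y-x\rangle+g(y)-g(x),\qquad g(x)=[\,|x|-1\,]_+.$$
This bifunction is continuous, convex in $y$, and vanishes on the diagonal. It is pseudomonotone, because
$$f(x,y)+f(y,x)=-\operatorname{Re}(1-\omega)\,|x-y|^2\le0.$$
As in Corollary 3.1, $(A_2)$ holds with $c_1=c_2=L/2$. Moreover, $f(0,y)=g(y)\ge0$, so $0\in EP(f,C)$. Thus Assumption 1 holds. Given $\alpha<\sqrt5-2$, take $L$ so small that $\lambda=1$ lies strictly below the step-size bound of [17].

Start from $x_{-1}=x_0=2-\omega$ and $y_0=1$. We claim that
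$$y_n=\omega^n,\qquad x_{n+1}=y_n,\qquad v_n=(1-\omega)y_{n+1}\qquad(n\ge0)$$
is a run of Algorithm 1.

Since $g\ge0$ and $g$ vanishes on the unit disc, $T_C(u,w)=w-(1-\omega)u$ whenever the latter point lies in that disc. This gives $x_1=1=y_0$. It also gives $y_{n+1}=\omega y_n$ whenever $x_{n+1}=y_n$ and $|y_n|=1$.

It remains to check (3.1) for $n\ge1$. We have $\partial g(y_n)=\{ty_n:0\le t\le1\}$ and
$$v_{n-1}=(1-\omega)y_n=(1-\omega)y_{n-1}+L^2y_n.$$
So $v_{n-1}$ belongs both to $\partial_2f(y_{n-1},y_n)$, as the algorithm requires, and to $\partial_2f(y_n,y_n)$. Hence, for $z\in H_n$,
$$
\begin{aligned}
f(y_n,z)+\tfrac12|z-w_n|^2-\tfrac12|y_n-w_n|^2
&\ge\langle v_{n-1}+y_n-w_n,z-y_n\rangle+\tfrac12|z-y_n|^2\\
&\ge\tfrac12|z-y_n|^2.
\end{aligned}
$$
Since $y_n\in H_n$ and $f(y_n,y_n)=0$, we get $x_{n+1}=y_n$, which proves the claim.

Now $|y_{n+1}-y_n|=L$ for every $n$. The stopping test is never met, and neither $\{x_n\}$ nor $\{y_n\}$ converges. Therefore [17, Theorem 3.1] is false as printed.

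**Remark 4.1.** The example uses the free choice of subgradient that Algorithm 1 permits. Removing that freedom does not restore (3.2). If $C=\mathbb H$ and each $f(x,\cdot)$ is differentiable, then Algorithm 1 gives $\lambda v_{n-1}=x_n-y_n$. In that case
$$H_n=\{z:\langle w_n-x_n,z-y_n\rangle\le0\},$$
which contains $C$ only when $w_n=x_n$. We do not decide whether Algorithm 1 with nonzero inertia converges when $v_{n-1}$ is required to satisfy the optimality condition for $y_n$. The argument of [17] does not cover that variant either, since it relies on (3.2).

## 5. Conclusion

Under Assumption 1, with non-decreasing inertial factors $0\le\alpha_n\le\alpha<\sqrt5-2$ and a step size satisfying (3.4), the inertial two-step method converges weakly whenever its half-spaces contain $C$. The proof consists of the one-step inequality (3.3), the $\ell^2$ estimate (3.7) and Opial's lemma. The inclusion is automatic for Algorithm 2, and Example 4.1 shows that it cannot be dropped for Algorithm 1.
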